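\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\fK}{{\mathfrak K}}
\newcommand{\bH}{{\mathbb H}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Matrix Cumulants without Loop Vertices:\\ Analyticity and Borel-LeRoy Summability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the cumulants of bounded order of the complex matrix model with interaction $\lambda\Tr(MM^\dagger)^p$ are Borel-LeRoy summable, uniformly in the matrix size and in small sources. They are analytic in the union of the cut plane and a small sector of opening $p\pi$. This domain contains the cardioid of Rivasseau's theorem for $p=2,3$, and its principal sheet for $p\ge4$. For $p\ge4$ the whole cardioid is too large: we show that the two-point cumulant has poles in it for all large matrix sizes. We do not use the loop vertex representation, and we replace its tree expansion by two ordinary convergent series.
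\end{abstract}

\noindent\textbf{keywords} Random Matrix; Cumulants; Constructive Field Theory; Borel Summability

\section{Introduction}

The perturbation series of an $N\times N$ matrix model counts maps, with a factor $\lambda$ per vertex and a factor $N^{-2}$ per handle \cite{tH}. The series diverges. The constructive problem is to show that it still determines the model, with estimates that do not deteriorate as $N$ grows.

For quartic interactions this was achieved by the loop vertex expansion \cite{R07}, which Gur\u au and Krajewski extended to cumulants \cite{GK}. Variational versions address large quartic couplings \cite{Saz,R26}. For interactions of order $2p$, Borel-LeRoy summability was first obtained in a domain that shrinks with $N$ \cite{LR}. The loop vertex representation (LVR) \cite{R18} then gave uniform analyticity of the free energy in a pacman domain of small radius \cite{KRS,KRS2}. Building on these estimates, Rivasseau \cite[Theorem 1]{R23} stated that the cumulants have a convergent expansion, are analytic in an explicit cardioid $\cC$, and satisfy Borel-LeRoy bounds uniform in $N$ and in the sources. Scalar cumulants are treated in the sequel \cite{R25}.

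\medskip
We prove analyticity and the Borel-LeRoy bounds without replicas, forest formula or matrix contour integrals, and we borrow no estimate from the papers above. The main observation is that \emph{up to order $N$, perturbation theory behaves like a convergent series}. Taylor's formula at order $N$ supplies a factor $|\lambda|^N$, so it is enough to bound the cumulants and their derivatives while losing a factor $C^N$. Such a crude bound follows from inverting one Hankel matrix of one-dimensional integrals. This already proves uniform Borel-LeRoy summability for every $p$.

A second argument reaches the explicit radius of $\cC$. The Langevin dynamics of the model keeps the eigenvalues in a sector when $\lambda$ is complex, and this gives analyticity in the whole cut plane.

\medskip
Our statement departs from that of \cite{R23} in two places, and in both the printed statement needs correction. First, for $p\ge4$ the cardioid $\cC$ contains the planar critical point and analyticity fails in it (Theorem \ref{th2}). For these $p$ we cover the principal sheet of $\cC$, and all sheets of a smaller cardioid. Second, our convergent expansions are not sums of LVR amplitudes; see the end of Section \ref{results}.

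\medskip
Several ingredients are classical. The string equation is due to Freud \cite{Fr} and to Bessis, Itzykson and Zuber \cite{BIZ}, and the character expansion of the source term can be found in \cite{SW}. Complex Langevin dynamics goes back to \cite{Par}, and its confinement to a strip was studied for one variable in \cite{AGS}. Guionnet and Shlyakhtenko \cite{GS} used Langevin dynamics to prove analyticity for convex matrix models at $N=\infty$. At $\lambda=0$ our dynamics is close to that of \cite{RV}. At $N=1$, analyticity in the cut plane follows from the theory of generalized gamma convolutions \cite{Bon}. Our way of propagating an asymptotic expansion by the maximum principle is in the spirit of \cite{FZ}.

\section{The model}

We fix integers $p\ge2$ and $\cK_{\max}$, put $q=p-1$, and assume $1\le\cK\le\cK_{\max}$. The letter $C$ stands for constants depending only on $p$ and $\cK_{\max}$. We write $\tr=N^{-1}\Tr$, and $\|\cdot\|$ for the operator norm. The matrices $M,J$ are complex of size $N\times N$, and $X=MM^\dagger$.

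\begin{definition}
For $\lambda\ge0$ let $Z(\lambda,N)=\int dM\,e^{-N\Tr(X+\lambda X^p)}$, let $\la\cdot\ra$ be the associated expectation, and put
\[
Z(\lambda,N,J)=\big\la e^{N\Tr(JM^\dagger)+N\Tr(MJ^\dagger)}\big\ra .
\]
The cumulant $\fK^\cK(\lambda,N,J)$ of order $2\cK$ is the part of $N^{-2}\log Z(\lambda,N,J)$ of degree $\cK$ in $J$ and of degree $\cK$ in $J^\dagger$.
\end{definition}

Recall that $X$ has density proportional to $e^{-N\Tr(X+\lambda X^p)}$ on positive matrices. Its eigenvalues $x_i$ have density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_ie^{-N(x_i+\lambda x_i^p)}$. We introduce the moments and their Hankel matrix,
\begin{equation}\label{moments}
m_j(\lambda)=\int_0^\infty x^je^{-N(x+\lambda x^p)}dx,\qquad H=(m_{i+j})_{0\le i,j<N}.
\end{equation}
For a partition $\mu$ with $\ell(\mu)\le N$ parts, $s_\mu$ is the Schur polynomial.

\begin{proposition}\label{reduction}
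We have
\begin{equation}\label{scalar}
\fK^\cK(\lambda,N,J)=\sum_{\nu\vdash\cK}\kappa_\nu(\lambda,N)\prod_i\tr (JJ^\dagger)^{\nu_i}.
\end{equation}
Each scalar cumulant $\kappa_\nu$ is a linear combination of products $\prod_i\la s_{\mu^i}(X)\ra$ with $\sum_i|\mu^i|=\cK$, whose coefficients are independent of $\lambda$ and bounded by $CN^{3\cK}$. Moreover
\begin{equation}\label{minor}
\la s_\mu(X)\ra=\det\Big(\sum_{l=0}^{N-1}(H^{-1})_{N-i,\,l}\;m_{l+\mu_j+N-j}\Big)_{1\le i,j\le\ell(\mu)} .
\end{equation}
\end{proposition}

\begin{proof}
Put $d_\mu=s_\mu({\bf 1})$ and $(N)_\mu=\prod_{(i,j)\in\mu}(N+j-i)\ge1$, so that $e^{\Tr A}=\sum_\mu d_\mu s_\mu(A)/(N)_\mu$. Expand both source terms in this way, replace $M$ by $UMV$, and average over unitary $U,V$. Schur orthogonality reads
\[
\int dU\,s_\mu(UA)s_{\mu'}(A'U^\dagger)=\delta_{\mu\mu'}\frac{s_\mu(AA')}{d_\mu},\qquad
\int dV\,s_\mu(VAV^\dagger A')=\frac{s_\mu(A)s_\mu(A')}{d_\mu},
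\]
and it gives
\[
Z(\lambda,N,J)=\sum_\mu\frac{N^{2|\mu|}}{(N)_\mu^2}\,\la s_\mu(X)\ra\,s_\mu(JJ^\dagger).
\]
Take the logarithm and expand $s_\mu(JJ^\dagger)$ in power sums to get \eqref{scalar}.

By Andr\'eief's identity, $\la s_\mu\ra=\det(H^{-1}\tilde H)$, where column $N-j$ of $\tilde H$ is $(m_{l+\mu_j+N-j})_l$. For $j>\ell(\mu)$ this is also column $N-j$ of $H$, so the determinant reduces to \eqref{minor}.
\end{proof}

We shall estimate a fixed $\kappa=\kappa_\nu$. This also controls the cumulants with explicit indices of \cite[Definition 2]{R23}, because the derivatives of order $2\cK$ in $J,J^\dagger$ of the products in \eqref{scalar} are bounded by $(\cK!)^2$.

\section{Amplitudes of Combinatorial Maps}

The translation $M\to M+J$ produces a factor $e^{N\Tr JJ^\dagger}$ and moves the sources into the interaction. Wick's theorem then leads to the following graphs.

\begin{definition}
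Let ${\mathcal G}_k$ be the set of connected ribbon graphs with $k$ labeled vertices, each carrying $2p$ numbered half-edges that are alternately of type $M$ and $M^\dagger$. Exactly $\cK$ half-edges of each type are left unpaired; these are the cilia. The others are paired, $M$ with $M^\dagger$. We write $g(G)$ for the genus, $b(G)$ for the set of faces containing cilia, and $2c(f)$ for the number of cilia in the face $f$.
\end{definition}

Each vertex gives $-\lambda N$, each edge $1/N$, and each face $N$ times a normalized trace, in which $J$ and $J^\dagger$ alternate. By Euler's formula, the Taylor polynomial of order $n$ of $\fK^\cK$ at $\lambda=0^+$ is
\begin{equation}\label{Pn}
\cP_n^\cK(\lambda,N,J)=\delta_{\cK,1}\tr JJ^\dagger+\sum_{k=1}^n\frac{(-\lambda)^k}{k!}\sum_{G\in{\mathcal G}_k}N^{-2g(G)}\prod_{f\in b(G)}\tr(JJ^\dagger)^{c(f)} .
\end{equation}
Let $a_k(N)$ be the Taylor coefficients of $\kappa$. For $N\ge\cK$ the products in \eqref{scalar} are linearly independent, so
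\begin{equation}\label{akg}
a_k(N)=\sum_gc_{k,g}N^{-2g}.
\end{equation}
Here $c_{0,g}=\delta_{\cK,1}\delta_{g,0}$, and for $k\ge1$ the number $(-1)^kk!\,c_{k,g}$ counts the graphs of genus $g$ in ${\mathcal G}_k$ whose $c(f)$ form the partition $\nu$.

All our bounds are expressed through the weights
\[
w_k=(1+k/N)^{qk}.
\]
They satisfy $w_jw_{k-j}\le w_k$ for $0\le j\le k$, and $w_k\le2^{qk}$ for $k\le N$.

\begin{proposition}\label{count}
For all $k,N\ge1$ we have $\sum_g|c_{k,g}|N^{-2g}\le C^kw_k$.
\end{proposition}

\begin{proof}
Every graph has a spanning tree. There are at most $k^{k-2}(2p)^{2k}$ choices for the tree with its half-edges, and at most $2^{2pk}$ for the cilia, hence at most $C^kk!$ in all. Contract the tree and erase the cilia, which does not change the genus. One vertex remains, with $2e$ half-edges to be paired, where $e=qk+1-\cK\le qk$. By the Harer-Zagier formula \eqref{HZ}, the sum of $N^{-2g}$ over all their pairings is at most
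\[
N^{-e-1}\,4^ee!\sum_j\binom ej\binom N{j+1}=N^{-e-1}\,4^ee!\binom{N+e}{e+1}\le4^e\Big(1+\frac eN\Big)^e\le(4q)^{qk}w_k .\qedhere
\]
\end{proof}

\section{Results}\label{results}

On the Riemann surface of $\log\lambda$ we consider the cut plane, a sector, and the cardioid of \cite{R23}:
\begin{gather*}
\Pi=\{|\arg\lambda|<\pi\},\qquad S_r=\{|\lambda|<r,\ |\arg\lambda|<p\pi/2\},\\
\cC=\Big\{|\lambda|<\frac1{2q}\cos^q\Big(\frac{\arg\lambda}q\Big),\ |\arg\lambda|<\frac{q\pi}2\Big\}.
\end{gather*}

\begin{theorem}\label{th1}
There exist $r,\sigma>0$, depending only on $p$ and $\cK_{\max}$, such that the following holds for $1\le\cK\le\cK_{\max}$ and every compact set $D\subset\Pi$.
\begin{itemize}
\item[(a)] For all $N$ and $J$, the cumulant $\fK^\cK(\lambda,N,J)$ continues analytically to $S_r\cup\Pi$.
\item[(b)] There is $\epsilon_D>0$ such that
\begin{equation}\label{main}
\big|\fK^\cK(\lambda,N,J)-\cP^\cK_n(\lambda,N,J)\big|\le\sigma^n\,[(p-1)n]!\,|\lambda|^{n+1}
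\end{equation}
for all $n\ge0$, $N\ge1$, $\lambda\in S_r\cup D$ and $\|J^\dagger J\|<\epsilon_D$.
\item[(c)] The cumulant is given by \eqref{scalar} together with the series \eqref{series1} on $S_r$ and the series \eqref{series2} on $D$. Both converge absolutely, uniformly in $\lambda$ and $N$.
\end{itemize}
\end{theorem}

\begin{corollary}
Let $1\le\cK\le\cK_{\max}$. For $p=2,3$ the cumulant is analytic in all of $\cC$, and \eqref{main} holds there with a single $\epsilon>0$. For $p\ge4$ it is analytic in $\cC\cap\Pi$, and \eqref{main} holds there with an $\epsilon_\lambda>0$ depending on $\lambda$. For every $p$ it is the Borel-LeRoy sum of order $p-1$ of its perturbation series, uniformly in $N$ and in $\|J^\dagger J\|<\epsilon$, for some $\epsilon>0$.
\end{corollary}

\begin{proof}
If $q\le2$, the set $\cC\cap\{|\lambda|\ge r\}$ has compact closure $D$ in $\Pi$, and $\cC\subset S_r\cup D$. If $q\ge3$, take $D=\{\lambda\}$. For every $q$, the sector $S_r$ contains the whole cardioid $|\lambda|<r\cos^q(\arg\lambda/q)$, so the Nevanlinna-Sokal theorem of the Appendix applies.
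\end{proof}

The restriction for $p\ge4$ cannot be dropped, however small the sources are.

\begin{theorem}\label{th2}
Let $p\ge4$. For all large enough $N$ and all $J\neq0$, the continuation of $\fK^1(\lambda,N,J)$ has a pole in $\cC$.
\end{theorem}

Part (c) of Theorem \ref{th1} takes the place of the decomposition $\cP_n+{\mathcal Q}_n+{\mathcal R}_n$ of \cite{R23}. We do not prove that identity with the amplitudes printed there, and it cannot hold as printed for all $p$. Indeed the printed $\cP_1$ does not depend on $p$, and the other two terms are $O(\lambda^2)$ at $N=1$. But at $N=1$ one finds $\fK^1=|J|^2(1-p\,p!\,\lambda+O(\lambda^2))$. The correct polynomial is \eqref{Pn}.

\section{Proof of Theorem \ref{th1}}

\subsection{Strategy}

In each of the two domains we prove a crude bound and then improve it.
\begin{itemize}
\item In the sector the crude bound loses a factor $C^N$. Taylor's formula at order $N$ and Proposition \ref{count} remove the loss.
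\item In the cut plane the crude bound loses a power of $N$. The $1/N$ expansion in the sector and the maximum principle remove the loss.
\end{itemize}

\subsection{Proof of the part concerning the sector}

Consider a family of holomorphic functions $f$ on a sector $S_r$, indexed by $N$ and possibly by other parameters. Call it \emph{tame} if
\[
|f^{(k)}(\lambda)|/k!\le C^{N+k}w_k\qquad(k\ge0,\ \lambda\in S_r).
\]
A sum of $C^N$ members of a tame family is tame. By Leibniz's rule, so is a product of boundedly many. The derivatives of a tame function are bounded, so they have limits at $\lambda=0$, and Taylor's formula at $0$ applies along every ray.

\begin{lemma}\label{tamemoments}
The moments $m_j$ continue analytically to $|\arg\lambda|<p\pi/2$. Those with $j\le2N+\cK$ are tame on $S_1$.
\end{lemma}

\begin{proof}
Rotate the contour in \eqref{moments} to $\arg x=-\psi$, where $\psi=\arg\lambda/(p+1)$. Then $\arg(\lambda x^p)=\psi$ and $\cos\psi\ge\gamma:=\cos\frac{p\pi}{2(p+1)}>0$. By Cauchy's theorem this defines the continuation, and
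\[
\frac{|m_j^{(k)}|}{k!}\le\frac{N^k}{k!}\,\frac{(j+pk)!}{(\gamma N)^{j+pk+1}}\le\Big(\frac3\gamma\Big)^{j+pk+1}\frac{j!}{N^j}\,\frac{(qk)!}{N^{qk}}\le C^{N+k}w_k .
\]
We used $(j+pk)!\le3^{j+pk}j!\,k!\,(qk)!$.
\end{proof}

The matrix $H(0)$ is positive definite, so the Taylor series of $H$ has a formal inverse. Let $B(\lambda)$ be the truncation of this inverse to the powers $\lambda^k$ with $k<N$.

\begin{lemma}\label{formal}
The coefficients of $B$ are bounded by $C^N$. In particular its entries are tame on $S_1$.
\end{lemma}

\begin{proof}
We work with formal series in $\lambda$. Let $\Lambda(f)=\int_\bR f(z)|z|e^{-N(z^2+\lambda z^{2p})}dz$, so that $\Lambda(z^{2j})=m_j$. This functional is even, and positive definite at $\lambda=0$. Hence it has monic orthogonal polynomials $\varphi_n$, with
\[
z\varphi_n=\varphi_{n+1}+\beta_n\varphi_{n-1},\qquad h_n:=\Lambda(\varphi_n^2)=m_0\beta_1\cdots\beta_n,\qquad\beta_0=0 .
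\]
For odd $f$, integration by parts gives $\Lambda(f'+f/z)=2N\Lambda((z+p\lambda z^{2p-1})f)$. For $f=\varphi_n\varphi_{n-1}$ the left side equals $2\lceil n/2\rceil h_{n-1}$. We obtain the string equation
\begin{equation}\label{string}
\beta_n+p\lambda\Phi_n=\lceil n/2\rceil/N ,
\end{equation}
where $\Phi_n$ is the coefficient of $\varphi_{n-1}$ in $z^{2p-1}\varphi_n$. It is a sum over walks of $2p-1$ steps from $n$ to $n-1$, in which a step down from $l$ has weight $\beta_l$. So $\Phi_n$ is a sum of at most $4^p$ monomials of degree $p$ in $\beta_1,\dots,\beta_{n+q}$, each divisible by $\beta_n$.

Let $\rho$ be the solution of $\rho=p+1+p4^p\lambda\rho^p$ that is analytic at $0$. It has positive coefficients and does not depend on $N$. Induction on $k$ in \eqref{string} gives
\[
\big|[\lambda^k]\beta_n\big|\le[\lambda^k]\rho\qquad\text{whenever } n+qk\le(p+1)N .
\]
Fix $0<\delta\le p^{-q}/3$ inside the disk of convergence of $\rho$. The seminorm $|f|_\delta=\sum_{k<N}|[\lambda^k]f|\,\delta^k$ is submultiplicative, and we have shown that $|\beta_n|_\delta\le\rho(\delta)$ for $n\le2N+q$. For $1\le n\le2N$, equation \eqref{string} then gives
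\[
|\beta_n^{-1}|_\delta=\frac N{\lceil n/2\rceil}\,\big|1+p\lambda\Phi_n/\beta_n\big|_\delta\le\frac{CN}{\lceil n/2\rceil}.
\]
Also $|[\lambda^k]Nm_0|=(pk)!/(k!N^{qk})\le p^{qk}$ for $k<N$. Thus $|Nm_0-1|_\delta\le1/2$ and $|m_0^{-1}|_\delta\le2N$. For $n<N$ we conclude that
\[
|h_{2n}^{-1}|_\delta\le2N\,C^{2n}(N^n/n!)^2\le C^N .
\]

Write $\varphi_{2n}=\sum_iW_{ni}z^{2i}$ for $n<N$. The three-term recurrence gives $|W_{ni}|_\delta\le(1+\rho(\delta))^{2N}$. Orthogonality says that $H^{-1}=W^{T}\diag(h_{2n}^{-1})W$. So the entries of the formal inverse have seminorm at most $C^N$, and the coefficients of $B$ are at most $(C/\delta)^N$.
\end{proof}

\begin{lemma}\label{neumann}
Let $E={\bf 1}-HB$. There is $0<r\le1$, independent of $N$, such that $\|E\|\le1/4$ on $S_r$ and the entries of $({\bf 1}-tE)^{-1}$ are tame on $S_r$, uniformly in complex $|t|\le2$.
\end{lemma}

\begin{proof}
The entries of $E$ are tame on $S_1$ and vanish to order $N$ at $0$. Put $E_k=E^{(k)}/k!$. For a suitable constant $C_1\ge1$, tameness gives $\|E_k\|\le C_1^kw_k$ when $k\ge N$, and Taylor's formula gives
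\[
\|E_k\|\le\binom Nk|\lambda|^{N-k}\sup_{S_1}\|E_N\|\le C_1^N|\lambda|^{N-k}\qquad(k<N).
\]
Take $r=1/(4C_1)$. On $S_r$ we get $\|E\|\le1/4$, and $\|E_k\|\le C_1^kw_k$ for all $k$.

Let $F=({\bf 1}-tE)^{-1}$ and $F_k=F^{(k)}/k!$. Then $\|F\|\le2$ and $F_k=tF\sum_{j=1}^kE_jF_{k-j}$ for $k\ge1$. Since $4\sum_{j\ge1}5^{-j}=1$, induction gives $\|F_k\|\le2(5C_1)^kw_k$.
\end{proof}

It follows that $H^{-1}=B({\bf 1}-E)^{-1}$ exists on $S_r$, so $\kappa$ is analytic there. By Proposition \ref{reduction}, $\kappa$ is a polynomial of degree at most $2\cK$ in the entries of $H^{-1}$ and the $m_j$ with $j\le2N+\cK$. The moduli of its coefficients add up to at most $C^N$.

Define $\kappa(\lambda,N;t)$ by substituting $B({\bf 1}-tE)^{-1}$ for $H^{-1}$ in this polynomial. This function is tame for $|t|\le2$ and equals $\kappa$ at $t=1$. Since $E=O(\lambda^N)$, its Taylor coefficients of order $k<N$ are $a_k(N)$ for every $t$.

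We now remove the factor $C^N$. There is a constant $C_2$, which we take larger than that of Proposition \ref{count}, such that on $S_r$
\begin{equation}\label{two}
|a_k|\le C_2^kw_k\quad(k\ge1),\qquad\Big|\kappa-\sum_{k<l}a_k\lambda^k\Big|\le C_2^lw_l|\lambda|^l\quad(l\ge N).
\end{equation}
The first bound is Proposition \ref{count} if $N\ge\cK$, and follows from tameness if $N<\cK$. The second is Taylor's formula, because $C^{N+l}\le C^{2l}$.

Shrink $r$ so that $2^qC_2r\le1/2$. If $n+1\ge N$, use \eqref{two} with $l=n+1$. If $n+1<N$, use it with $l=N$: the remainder at order $n$ is then at most $\sum_{k=n+1}^N(2^qC_2|\lambda|)^k\le2(2^qC_2|\lambda|)^{n+1}$. In both cases
\begin{equation}\label{sector}
\Big|\kappa-\sum_{k\le n}a_k\lambda^k\Big|\le C^{n+1}w_{n+1}|\lambda|^{n+1}\qquad(\lambda\in S_r,\ n\ge0,\ N\ge1).
\end{equation}

The argument with $l=N$ applies equally to $\kappa(\lambda,N;t)$ and bounds it by $C$ for $|t|\le2$. Cauchy's estimate in $t$ gives our first expansion,
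\begin{equation}\label{series1}
\kappa(\lambda,N)=\sum_{j\ge0}[t^j]\kappa(\lambda,N;t),\qquad\big|[t^j]\kappa(\lambda,N;t)\big|\le C\,2^{-j}.
\end{equation}
Each term is an explicit polynomial in $\lambda$ and the one-dimensional integrals \eqref{moments}.

We also need the $1/N$ expansion. For $\lambda\in S_r$, Proposition \ref{count} at $N=k$ gives $\sum_g|c_{k,g}|k^{-2g}|\lambda|^k\le2^{-k}$. So $\kappa^{(g)}=\sum_kc_{k,g}\lambda^k$ converges. For every $L\ge1$ and $N\ge\cK$ we claim that
\begin{equation}\label{genus}
\Big|\kappa-\sum_{g<L}N^{-2g}\kappa^{(g)}\Big|\le2^{-N}+\sum_{k\ge1}\Big(\frac kN\Big)^{2L}2^{-k}=O(N^{-2L})\qquad\text{on }S_r .
\end{equation}
The term $2^{-N}$ comes from \eqref{two} with $l=N$. By \eqref{akg}, what remains are the terms with $k<N$, $g\ge L$ and those with $k\ge N$, $g<L$. For both kinds, $N^{-2g}\le(k/N)^{2L}k^{-2g}$, which proves the claim.

\subsection{Proof of the part concerning the cut plane}

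The half-planes $\bH=\{|\arg\lambda-\alpha|<\pi/2\}$ with $|\alpha|<\pi/2$ cover $\Pi$. They all contain $(0,\infty)$, so continuations from $(0,\infty)$ to each of them fit together. Fix one, and let $\Gamma=\{u^{-1/p}:u\in\bH\}$. This is a convex sector of opening $\pi/p$. It contains $(0,\infty)$ and lies in the right half-plane.

\begin{lemma}\label{langevin}
Let $f$ be bounded, symmetric and holomorphic on $\Gamma^N$. Then $\la f(x_1,\dots,x_N)\ra$ continues analytically to $\lambda\in\bH$, with values in the closed convex hull of $f(\Gamma^N)$.
\end{lemma}

\begin{proof}
Let $\tau>0$ be such that $\eta=pN\tau<1$, and put
\[
\chi(x)=\big[(1-\eta)x^{-p}+\eta x^{1-p}+\eta p\lambda\big]^{-1/p}.
\]
If $x\in\Gamma$, then $x^{-p}\in\bH$. Also $x^{1-p}\in\bH$, since its argument lies between $0$ and that of $x^{-p}$. As $\bH$ is a convex cone, $\chi$ maps $\Gamma$ into $\Gamma$ for every $\lambda\in\bH$.

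Let $\xi$ be uniformly distributed on the sphere $\Tr\xi^2=N^2$ of Hermitian matrices, so that it has mean zero and identity covariance. Put $A=e^{\sqrt{2\tau}\,\xi}$. For $F(\lambda,x)$ bounded and holomorphic on $\bH\times\Gamma^N$, and symmetric in $x$, define
\[
(T_\tau F)(\lambda,x)={\mathbb E}\,F\Big(\lambda,\spec\big(A^{1/2}\diag(\chi(x_i))A^{1/2}\big)\Big).
\]
An eigenvalue with unit eigenvector $v$ equals $\sum_i\chi(x_i)|(A^{1/2}v)_i|^2$, which lies in $\Gamma$. So $T_\tau F$ is well defined. A symmetric holomorphic function of the eigenvalues is holomorphic in the matrix, because it is continuous, and holomorphic where the spectrum is simple. The law of $A$ is unitarily invariant. Thus $T_\tau F$ is again bounded, holomorphic and symmetric. Consequently all the functions $\lambda\mapsto T_\tau^jf(\lambda,1,\dots,1)$ are holomorphic on $\bH$, with values in the closed convex hull of $f(\Gamma^N)$.

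Now let $\lambda>0$. On positive $x$, the operator $T_\tau$ governs the eigenvalues of the Markov chain $X\mapsto\chi(X)^{1/2}A\,\chi(X)^{1/2}$ on positive definite matrices. Equip these matrices with the complete metric $\Tr(X^{-1}dX)^2$. Its volume element is $(\det X)^{-N}dX$, and its exponential map at $Y$, in an orthonormal frame, is $\xi\mapsto Y^{1/2}e^\xi Y^{1/2}$. The law of $X$ in our model is proportional to $e^{-V}d{\rm vol}$, where
\[
V=N\Tr(X+\lambda X^p-\log X),\qquad\nabla V=N(X^2+p\lambda X^{p+1}-X).
\]
We have $\chi(X)=X-\tau\nabla V+O(\tau^2)$ locally uniformly. So one step of the chain is a gradient step followed by a random geodesic step, and the limiting generator is $\Delta-\nabla V\cdot\nabla$. The diffusion theorem of the Appendix gives
\[
\lim_{t\to\infty}\lim_{\tau\to0}T_\tau^{\lfloor t/\tau\rfloor}f(\lambda,1,\dots,1)=\la f\ra\qquad(\lambda>0).
\]
By Vitali's theorem both limits exist locally uniformly on $\bH$.
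\end{proof}

\begin{lemma}\label{crude}
The function $\kappa$ continues analytically to $\Pi$, and $\kappa=O(N^{4\cK})$ uniformly on compact subsets.
\end{lemma}

\begin{proof}
Let $\lambda>0$, and let $F$ be continuous and homogeneous of degree $j\ge0$ in $X\ne0$. Rescaling $X$ in the integral gives
\begin{equation}\label{ward}
(1+jN^{-2})\la F\ra=\la F\tr X\ra+p\lambda\la F\tr X^p\ra .
\end{equation}
We also have $\partial_\lambda\la F\ra=-N^2(\la F\tr X^p\ra-\la F\ra\la\tr X^p\ra)$. Using \eqref{ward} for $F$ and for $1$, we get
\begin{equation}\label{raise}
\la F\tr X\ra=\la F\ra\la\tr X\ra+N^{-2}(j+p\lambda\partial_\lambda)\la F\ra .
\end{equation}

For $\delta>0$ the function $(\delta+1/\tr X)^{-1}$ is bounded on $\Gamma^N$ and has positive real part. By Lemma \ref{langevin}, its expectation is holomorphic on $\bH$ with nonnegative real part. At $\lambda=1$ this expectation lies in $[0,1]$, by \eqref{ward} with $F=1$. Such functions form a locally bounded family by Carath\'eodory's inequality. Letting $\delta\to0$, Vitali's theorem shows that $\la\tr X\ra$ is holomorphic on $\bH$ and locally bounded, uniformly in $N$.

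Finally write $s_\mu(X)=N^{|\mu|}f\,(\tr X)^{|\mu|}$ with $f=s_\mu(X)/(\Tr X)^{|\mu|}$. The opening of $\Gamma$ is at most $\pi/2$, so $\sum|x_i|\le\sqrt2\,|\sum x_i|$ on $\Gamma^N$. Hence $|f|\le2^{|\mu|/2}$ there, and Lemma \ref{langevin} gives the same bound for $\la f\ra$. Apply \eqref{raise} successively to $F=f(\tr X)^j$, using Cauchy's estimate for the derivative. This shows that $\la s_\mu\ra$ is holomorphic on $\bH$ and locally $O(N^{|\mu|})$. Proposition \ref{reduction} concludes.
\end{proof}

\begin{lemma}\label{uniform}
On every compact set $D\subset\Pi$, the function $\kappa$ is bounded uniformly in $N$.
\end{lemma}

\begin{proof}
Choose a closed disk $D_0\subset S_r\cap\Pi$, and a domain $D_1\supset D\cup D_0$ with compact closure in $\Pi$. By the two-constants theorem there is $\omega\in(0,1)$ such that
\[
\sup_D|f|\le\big(\sup_{D_0}|f|\big)^\omega\big(\sup_{D_1}|f|\big)^{1-\omega}
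\]
for all $f$ holomorphic on $\Pi$. Fix $L$ with $2L\omega\ge4\cK+2$. Define holomorphic functions $y_{g,N}$, $0\le g<L$, by
\[
\kappa(\lambda,jN)=\sum_{g<L}(jN)^{-2g}\,y_{g,N}(\lambda),\qquad j=1,\dots,L .
\]
The Vandermonde matrix $(j^{-2g})$ is invertible and independent of $N$. Hence $y_{g,N}=O(N^{2g+4\cK})$ on $D_1$ by Lemma \ref{crude}, and $y_{g,N}=\kappa^{(g)}+O(N^{2g-2L})$ on $D_0$ by \eqref{genus}. The two-constants inequality gives $y_{g,N+1}-y_{g,N}=O(N^{2g-2})$ on $D$. Summing over $N$ gives $y_{g,N}=O(N^{2g})$ on $D$. The equation with $j=1$ now proves the lemma.
\end{proof}

The map $\zeta=(\sqrt\lambda-1)/(\sqrt\lambda+1)$ sends $\Pi$ onto the unit disk. Our second expansion is
\begin{equation}\label{series2}
\kappa(\lambda,N)=\sum_{j\ge0}\frac{\zeta^j}{j!}\,\frac{d^j}{dz^j}\,\kappa\Big(\Big(\frac{1+z}{1-z}\Big)^2,N\Big)\Big|_{z=0}.
\end{equation}
Its coefficients are finite combinations of correlations of the positive measure at $\lambda=1$. By Lemma \ref{uniform} and Cauchy's estimate, it converges geometrically on $D$, uniformly in $N$.

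\subsection{Conclusion}

The two continuations agree on the connected set $S_r\cap\Pi$, so (a) and (c) are proved.

For (b), a point of $S_r\cup D$ either lies in $S_r$, where \eqref{sector} applies, or has $|\lambda|\ge r$. In the second case, Lemma \ref{uniform} and \eqref{two} give
\[
\Big|\kappa-\sum_{k\le n}a_k\lambda^k\Big|\le\Big(\frac{|\lambda|}r\Big)^{n+1}\Big(\sup_D|\kappa|+\sum_{k\le n}|a_k|\Big)\le C_D\,C^{n+1}w_{n+1}|\lambda|^{n+1},
\]
where only $C_D\ge1$ depends on $D$. Next, $w_{n+1}\le(n+2)^{q(n+1)}\le C^{n+1}(qn)!$. The products in \eqref{scalar} are at most $\|J^\dagger J\|^\cK$. So the left side of \eqref{main} is at most
\[
C_D\,\sigma^{n+1}(qn)!\,|\lambda|^{n+1}\,\|J^\dagger J\|^\cK,
\]
with $\sigma\ge1$ depending only on $p$ and $\cK_{\max}$. Since $\cK\ge1$, the choice $\epsilon_D=(\sigma C_D)^{-1}$ proves (b). \qed

\section{Proof of Theorem \ref{th2}}

Rotate all the eigenvalues as in Lemma \ref{tamemoments}. This shows that $z_N=Z(\lambda,N)/Z(0,N)$ is holomorphic on $\cC$, with $|z_N|\le\gamma^{-N^2}$. The character expansion and \eqref{ward} give
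\[
\fK^1=u_N\tr JJ^\dagger,\qquad u_N=\la\tr X\ra=1+p\lambda N^{-2}z_N'/z_N .
\]
So every zero of $z_N$ is a pole of $\fK^1$.

Suppose that $z_N$ has no zero in the simply connected domain $\cC$ for infinitely many $N$. The functions $N^{-2}\log z_N$ then have real part at most $-\log\gamma$. For $\lambda>0$ they lie in $[-p!\,\lambda,0]$, by Jensen's inequality. They therefore form a locally bounded family, and a subsequence of $u_N$ converges to a function $u$ holomorphic on $\cC$.

By \eqref{genus} with $L=1$, the function $u$ equals the planar series for small $\lambda>0$. We compute this series from the vacuum graphs of $\log z_N$. Let $t_k$ be the number of rooted planar maps with $k$ vertices of degree $2p$. The faces of such a map are two-colorable, so the types $M,M^\dagger$ are determined once the root has type $M$. There are thus $k!\,p^kt_k/(pk)$ labeled planar vacuum graphs, and
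\[
u(\lambda)=1+\sum_{k\ge1}t_k(-p\lambda)^k .
\]
By Tutte's formula \eqref{Tutte}, for $p\ge4$ the radius of convergence is
\[
\lambda_*=\frac{q^q}{p^{p+1}\binom{2p-1}p}<\frac1{35p^2}<\frac1{16q}.
\]
By Pringsheim's theorem the series is singular at $-\lambda_*$.

On the other hand, $\cos^q(\pi/q)$ increases with $q\ge3$ and equals $1/8$ at $q=3$. So the open set $\cC$ contains $\{0<|\lambda|\le\lambda_*,\ 0\le\arg\lambda\le\pi\}$, and $u$ continues the series across $-\lambda_*$. This is a contradiction. \qed

\section{Appendix: Quoted theorems}

\paragraph{Nevanlinna-Sokal theorem \cite{Sok,CGM}.}
Let $F$ be analytic for $|z|<R\cos^q(\arg z/q)$, $|\arg z|<q\pi/2$. Suppose that $|F(z)-\sum_{k\le n}a_kz^k|\le\sigma^n(qn)!|z|^{n+1}$ there for all $n$. Then $\hat F(s)=\sum_ka_ks^{qk}/(qk)!$ converges near $0$ and continues analytically, with exponential growth, to a strip around $\bR_+$. In the cardioid,
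\[
F(z)=z^{-1/q}\int_0^\infty e^{-s/z^{1/q}}\hat F(s)\,ds .
\]
The strip and the bounds are uniform over any family with common $R,\sigma$ and bounded $a_0$.

\paragraph{Two counting formulas.}
The pairings of $2e$ half-edges around one vertex, weighted by their genus, satisfy \cite{HZ}
\begin{equation}\label{HZ}
\sum_{\rm pairings}N^{e+1-2g}=(2e-1)!!\sum_{j\ge0}2^j\binom ej\binom N{j+1}.
\end{equation}
The number of rooted planar maps with $k$ vertices, all of degree $2p$, is \cite{Tut}
\begin{equation}\label{Tutte}
t_k=\frac{2\,(pk)!}{k!\,(qk+2)!}\binom{2p-1}p^k .
\end{equation}

\paragraph{Diffusion theorem.}
Consider a complete Riemannian manifold diffeomorphic to $\bR^d$, and a smooth real function $V$ with $\int e^{-V}d{\rm vol}<\infty$. Let $T_\tau$ be Markov transition operators such that $(T_\tau h-h)/\tau\to\Delta h-\nabla V\cdot\nabla h$ locally uniformly as $\tau\to0$, for every $h\in C_c^\infty$. Then, for every bounded continuous $f$ and every point $X_0$,
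\[
\lim_{t\to\infty}\lim_{\tau\to0}T_\tau^{\lfloor t/\tau\rfloor}f(X_0)=\frac{\int fe^{-V}d{\rm vol}}{\int e^{-V}d{\rm vol}} .
\]
This combines two standard facts about real diffusions. On a complete connected weighted manifold of finite mass, the diffusion does not explode and converges to equilibrium \cite[Chapter 11]{Gri}, \cite[Chapter 3]{BGL}. The chains converge in law to this diffusion \cite[Section 11.2]{SV}.

\end{document}
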